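# Minimax Variance Estimation in Heteroscedastic Nonparametric Regression with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In homoscedastic regression on a $d$-dimensional grid with an $\alpha$-Hölder mean, the error variance cannot be estimated faster than $n^{-2\alpha/d}$. We study errors with variances $c_i\sigma^2$, where the observed weights $c_i\le1$ are independent and each has its own unknown law in a known family. This model arises when only group averages and group sizes are reported. For every dominated family with weights bounded away from zero, and errors restricted only by their conditional moments, we determine the minimax risk up to constants. An instrumental slope estimator attains it. We then let the group sizes follow a power series law whose parameter varies arbitrarily over a known compact interval. Up to logarithms, and also under normal errors, the risk is given by an extremal problem of analytic continuation. For $\alpha<d/4$, bounded sizes give at most a logarithmic gain over $n^{-2\alpha/d}$, Poisson sizes give a larger but subpolynomial gain, and negative binomial sizes give a polynomial gain determined by a harmonic measure. In the last two cases $\sigma^2$ is consistently estimable when the mean is merely bounded, and the rate becomes $n^{-1/2}$ if the size parameter is Hölder continuous of any positive order.

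## 1. Introduction

We study the regression model

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

in which the points $x_i$ form a regular grid in $[0,1]^d$, the function $f$ is unknown, and the errors are independent and centered. The variance of $\varepsilon_i$ is $c_i\sigma^2$, the weight $c_i$ is observed, and the target is $\sigma^2$. Zhou, Cheng and Tong [1] motivated this model by data in which $r_i$ measurements are taken at $x_i$ and only their average is kept, so that $c_i=1/r_i$. The within-group sums of squares are then lost.

The usual way to separate $\sigma^2$ from $f$ is to take differences of neighboring responses, as in Rice [2], Hall et al. [3] and Tong and Wang [4]. For fixed unequal weights and a twice differentiable mean, [1] developed an intercept estimator and a slope estimator of this kind. All these methods rely on smoothness. With equal weights and an $\alpha$-Hölder mean, the minimax root mean squared error has order

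$$n^{-2\alpha/d}+n^{-1/2}; \tag{2}$$

see Wang et al. [5] and Cai et al. [6]. Random design points improve the first term [7, 8], most recently in the work of Aronow and Lopatto [9] and Dobriban et al. [10]. The parametric rate still requires $\alpha\ge d/4$, and the exponent still vanishes as $\alpha\to0$. For bounded means and normal errors, Kotekal [11] showed that the optimal rate is only $\log\log n/\log n$.

The example in [1] contains a second source of information. Group sizes are often random, and the noise variance follows their fluctuations while $f(x_i)$ does not. If the sizes share one law, squared responses can simply be regressed on the weights. Graham [12] used variance contrasts across group sizes in a related way. The difficult case is that in which each site has its own unknown size distribution, which may be related to $f(x_i)$ in any way. For $\alpha=0$ this is a Neyman–Scott problem [13] with a single response per stratum.

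In this paper we determine how much information the weights carry in that case. We give a formula for the minimax risk for a general family of weight distributions, and we evaluate the risk for the standard count distributions. For example, suppose that the sizes are geometric, with expectations varying arbitrarily between 2 and 4, and that $f$ is only bounded. Then the minimax exponent is approximately $0.42$.

The duality argument follows the approach of Donoho and Liu [14], Juditsky and Nemirovski [15] and Polyanskiy and Wu [16] to linear functionals in convex models. Here the model is not convex, because $\sigma^2$ is common to all sites, and the optimal estimator is a ratio. Chebyshev extrapolation and complex analysis were used for support size estimation by Wu and Yang [17] and for population recovery by Polyanskiy et al. [18]. Theorem 5 uses the idea of higher-order orthogonality [19, 20].

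Section 2 introduces the estimators and Section 3 states the theorems. Section 4 evaluates some exponents, Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2. Methodology

Let $n=N^d$, let the design be $\{1/N,\ldots,1\}^d$, and write $f_i=f(x_i)$. For $\alpha>0$ put $m=\lceil\alpha\rceil$. The class $\mathcal H(\alpha,L)$ consists of functions whose derivatives of orders $0,\ldots,m-1$ are bounded by $L$ and whose derivatives of order $m-1$ are $(\alpha-m+1)$-Hölder with constant $L$. For $\alpha=0$ put $m=0$, and let the class consist of all $f$ with $|f|\le L$. Set

$$b_n=n^{-2\alpha/d}.$$

Let $\mathcal Q$ be a known nonempty family of probability laws on $(0,1]$. The pairs $(c_i,\varepsilon_i)$ are independent, $c_i$ has an unknown law $Q_i\in\mathcal Q$, and

$$E(\varepsilon_i\mid c_i)=0,\qquad E(\varepsilon_i^2\mid c_i)=c_i\sigma^2,\qquad E(\varepsilon_i^4\mid c_i)\le\gamma c_i^2\sigma^4, \tag{3}$$

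where $\gamma\ge3$ is fixed. The error law may otherwise depend on $i$ and $c_i$. We assume a known upper bound on $\sigma^2$ and choose units so that $\sigma^2\le2$. No relation between $f$ and the $Q_i$ is excluded, but $f$ is nonrandom and so cannot depend on the realized weights.

Based on the observations $(c_i,y_i)$, the minimax risk is

$$R_n=\inf_{\widehat\sigma^2}\ \sup\ \{E(\widehat\sigma^2-\sigma^2)^2\}^{1/2}.$$

The supremum is over $f\in\mathcal H(\alpha,L)$, $\sigma^2\in[0,2]$, the $Q_i$ and the error laws. We write $R_n^{\rm G}$ for the same quantity when the errors are conditionally normal, so that $R_n^{\rm G}\le R_n$.

Let $\mathbf e$ be the first coordinate vector. Let $I$ be the set of sites having $m$ neighbors on each side in that direction. For $i\in I$ define

$$D_i^\pm=\sum_{k=0}^m(-1)^k\binom mk\,y(x_i\pm k\mathbf e/N),\qquad U_i=D_i^+D_i^- .$$

Thus $U_i=y_i^2$ if $m=0$. The two differences share only $y_i$, so

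$$E(U_i\mid c_i)=\sigma^2c_i+\eta_i,\qquad |\eta_i|\le L^2b_n, \tag{4}$$

where the nonrandom number $\eta_i$ is the product of the corresponding differences of $f$. This is a linear regression with slope $\sigma^2$ and a different intercept at each site. Given functions $g_i$, which we call instruments, we estimate the slope by

$$\widehat\sigma^2=\frac{\sum_{i\in I}g_i(c_i)U_i}{\sum_{i\in I}g_i(c_i)c_i}. \tag{5}$$

The ratio is truncated to $[0,2]$, and is set to zero if its denominator is not positive. Except in Theorem 5, we use one instrument $g$ at all sites.

Write $Q(h)=\int h(c)\,Q(dc)$. We call $g$ *feasible at level* $\Delta>0$ if it is square integrable under every $Q\in\mathcal Q$ and

$$\Delta\,Q(cg)\ \ge\ b_n|Q(g)|+Q(g^2)+\frac1n\qquad\text{for all }Q\in\mathcal Q. \tag{6}$$

For fixed $\Delta$ these constraints are convex in $g$. Define

$$\Delta_n=\min\big\{1,\ \inf\{\Delta:\text{ some }g\text{ is feasible at level }\Delta\}\big\}.$$

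Since $Q(g^2)+1/n\ge2n^{-1/2}Q(cg)$, we have $\Delta_n\ge\min(1,2n^{-1/2})$.

For group averages, we take $c=1/r$ and consider the *power series family*

$$Q_\lambda\{r\}=\frac{a_r\lambda^r}{A(\lambda)}\quad(r\ge1),\qquad A(\lambda)=\sum_{r\ge1}a_r\lambda^r,\qquad \lambda\in J=[\lambda_0,\lambda_1]. \tag{7}$$

The coefficients $a_r\ge0$ are known and not all zero. We assume that $0<\lambda_0<\lambda_1$ and that $\lambda_1$ is smaller than the radius of convergence of $A$. Each site has its own unknown parameter in $J$. The zero-truncated binomial, Poisson and negative binomial laws all have this form.

Let $\mathcal P$ be the space of real polynomials $F(z)=\sum_{r\ge1}F_rz^r$ with $F_r=0$ whenever $a_r=0$. Sums over $r$ below omit indices with $a_r=0$. Put

$$\|F\|_J=\max_J|F|,\qquad \|F\|_a^2=\sum_rF_r^2\lambda_1^r/a_r .$$

The instrument $g(1/r)=F_r/a_r$ satisfies

$$Q_\lambda(g)=\frac{F(\lambda)}{A(\lambda)},\qquad Q_\lambda(cg)=\frac1{A(\lambda)}\int_0^\lambda\frac{F(t)}t\,dt,\qquad Q_\lambda(g^2)\le\frac{\|F\|_a^2}{A(\lambda)}. \tag{8}$$

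The bias depends on $F$ only through its values on $J$, whereas the denominator also involves its values on $(0,\lambda_0)$. A good instrument is therefore small on $J$ and large near the origin. This leads to the extremal problem

$$X(\theta)=\sup\Big\{\int_0^{\lambda_0}\frac{F(t)}t\,dt:\ F\in\mathcal P,\ \|F\|_J\le1,\ \|F\|_a\le\theta\Big\}. \tag{9}$$

By the Cauchy–Schwarz inequality, both $\|F\|_J$ and the absolute value of the integral are at most $A(\lambda_1)^{1/2}\|F\|_a$. Hence $X(\theta)$ is finite, and it is unchanged if power series with $\|F\|_a<\infty$ are admitted.

## 3. Main Results

All statements are for sufficiently large $n$. A family is *dominated* if its members have densities with respect to one $\sigma$-finite measure. Every family of group size distributions is dominated.

**Theorem 1.** *Let $\mathcal Q$ be dominated, and let $\underline c\in(0,1]$ satisfy $\sup_{Q\in\mathcal Q}Q\{c<\underline c\}\le1/(8n)$. Then*

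$$C^{-1}\underline c\,\Delta_n\le R_n\le C\Delta_n,$$

*where $C$ depends only on $d,\alpha,L,\gamma$. If $\Delta_n<1$, the upper bound is attained by (5) with any instrument feasible at level $2\Delta_n$.*

**Theorem 2.** *Let $\mathcal Q$ be a fixed dominated family on $[\underline c,1]$, where $\underline c>0$. If some $g$ satisfies*

$$Q(g)=0\ \text{ and }\ Q(cg)\ge1\ \text{ for all }Q\in\mathcal Q,\qquad \sup_{Q\in\mathcal Q}Q(g^2)<\infty, \tag{10}$$

*then $R_n\asymp n^{-1/2}$ for every $\alpha\ge0$. Otherwise $R_n\asymp n^{-1/2}$ if and only if $\alpha\ge d/4$.*

**Theorem 3.** *For every power series family (7) and $0\le\alpha\le d/4$,*

$$\frac{1}{C(\log n)^5}\cdot\frac{b_n}{1+X(\sqrt n\,b_n)}\ \le\ R_n^{\rm G}\ \le\ R_n\ \le\ \frac{C\,b_n}{1+X(\sqrt n\,b_n)},$$

*where $C$ may also depend on $(a_r)$ and $J$. The upper bound is attained by an estimator of the form (5).*

**Theorem 4.** *Consider the family (7) with $0\le\alpha<d/4$.*

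*(a) If only finitely many $a_r$ are positive, then $R_n\asymp n^{-2\alpha/d}$, and $R_n^{\rm G}$ has the same order up to a factor $(\log n)^5$.*

*(b) If $a_r=1/r!$, then both $R_n$ and $R_n^{\rm G}$ equal*

$$n^{-2\alpha/d}\exp\Big\{-(\kappa+o(1))\Big(1-\frac{4\alpha}d\Big)\frac{\log n}{\log\log n}\Big\},\qquad \kappa=\log\frac{\sqrt{\lambda_1}+\sqrt{\lambda_0}}{\sqrt{\lambda_1}-\sqrt{\lambda_0}}.$$

*(c) If $B^{-1}r^{-p}\le a_r\le Br^p$ for all $r$ and some $B,p>0$, so that $\lambda_1<1$, then both $R_n$ and $R_n^{\rm G}$ equal*

$$n^{-2\alpha\omega/d-(1-\omega)/2}$$

*up to powers of $\log n$. Here $\omega\in(0,1)$ is the harmonic measure of $J$ at the origin in the slit disc $\{|z|<\sqrt{\lambda_1}\}\setminus J$. Explicitly,*

$$\omega=\frac{\int_{-1}^0\{(1-t^2)(t_0-t)(t_1-t)\}^{-1/2}dt}{\int_{-1}^{t_0}\{(1-t^2)(t_0-t)(t_1-t)\}^{-1/2}dt},\qquad t_j=\frac{2\sqrt{\lambda_1}\,\lambda_j}{\lambda_1+\lambda_j^2}. \tag{11}$$

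**Theorem 5.** *In (7), assume that $a_r>0$ for all $r$. Restrict the model so that the parameter at $x_i$ is $\lambda(x_i)$, where the unknown function $\lambda:[0,1]^d\to J$ satisfies $|\lambda(x)-\lambda(x')|\le L\|x-x'\|^\beta$ for a known $\beta\in(0,1]$. Then the minimax risk has order $n^{-1/2}$ even for $\alpha=0$.*

Theorem 1 determines the risk up to constants when the weights are bounded away from zero. When the group sizes have uniformly exponential tails, it does so up to one factor of $\log n$. If $\mathcal Q$ consists of a point mass, it gives back (2). If $\mathcal Q$ consists of one nondegenerate law, a multiple of $c-Q(c)$ satisfies (10). By Theorem 2, the smoothness needed for the parametric rate is either $0$ or $d/4$, with nothing in between.

The lower bound in Theorem 1 uses nonnormal errors. Theorem 3 shows that, for power series families, normality improves the rate by at most a power of $\log n$. Its bounds therefore hold in every intermediate model. These include errors $\sqrt{c_i}\,\sigma\xi_i$ with i.i.d. $\xi_i$, and averages of i.i.d. measurement errors, in both cases with unknown law and kurtosis at most $\gamma$.

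Part (c) of Theorem 4 covers the geometric, negative binomial and logarithmic series laws. Its exponent is a weighted average of the classical exponent $2\alpha/d$ and the parametric exponent $1/2$.

## 4. Numerical Illustration

Table 1 evaluates (11) for geometric sizes, for which $a_r=1$ and $E(r)=1/(1-\lambda)$. The entries are asymptotic exponents and do not come from simulation.

Table 1: Minimax exponents for geometric group sizes and a bounded mean.

| Range of $E(r_i)$ | $J$ | $\omega$ | Exponent $(1-\omega)/2$ |
|---|---|---|---|
| 2 to 3 | $[1/2,2/3]$ | 0.15 | 0.43 |
| 2 to 4 | $[1/2,3/4]$ | 0.17 | 0.42 |
| 2 to 10 | $[1/2,9/10]$ | 0.20 | 0.40 |
| 5 to 10 | $[4/5,9/10]$ | 0.05 | 0.47 |

For equal group sizes the corresponding exponent is zero.

## 5. Conclusion

Random weights can take the place of smoothness in variance estimation. Under the moment conditions (3), their value is measured by the program (6), and for power series families it is measured by the continuation problem (9). Three questions remain open. We have not found the exact logarithmic factors in Theorem 3. We have not determined the risk under normal errors for a general family $\mathcal Q$. Finally, the instruments use knowledge of $\mathcal Q$ and of the smoothness, and we have not studied adaptation.

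## 6. Proofs

The constant $C$ may change from line to line. By summing disjoint smooth bumps of width proportional to $1/N$, one obtains a constant $\tau_1=\tau_1(d,\alpha,L)\in(0,1]$ such that

$$\text{every array with }\max_if_i^2\le\tau_1b_n\text{ extends to a member of }\mathcal H(\alpha,L). \tag{12}$$

We begin with three lemmas.

**Lemma 6.** *Let all sums, including those in (5), run over a fixed subset of $I$. If $S=\sum Q_i(cg_i)>0$, then*

$$\{E(\widehat\sigma^2-\sigma^2)^2\}^{1/2}\le\frac CS\Big[b_n\sum|Q_i(g_i)|+\Big\{\sum Q_i(g_i^2)\Big\}^{1/2}\Big].$$

*Proof.* Put $Z_i=g_i(c_i)(U_i-\sigma^2c_i)$. By (4), $|EZ_i|\le L^2b_n|Q_i(g_i)|$. By (3), $E(U_i^2\mid c_i)\le C$, and so $EZ_i^2\le CQ_i(g_i^2)$. Each $Z_i$ is independent of all but at most $4m$ of the others. Hence $\operatorname{Var}(\sum Z_i)\le C\sum Q_i(g_i^2)$.

The denominator of (5) has mean $S$ and variance at most $\sum Q_i(g_i^2)$. When it is at least $S/2$, the error is at most $2|\sum Z_i|/S$. The remaining event has probability at most $4\sum Q_i(g_i^2)/S^2$, and on it the error is at most 2. □

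**Lemma 7** (Le Cam; see [21]). *Suppose that two priors on the model fix $\sigma^2$ at $1$ and at $1+\delta$. If the resulting laws of the data are at total variation distance $\mathrm{TV}$, then the minimax risk is at least $(\delta/2)(1-\mathrm{TV})^{1/2}$. If these laws are $n$-fold products of densities $p_0$ and $p_1$, then $\mathrm{TV}^2\le nH^2$, where $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$.*

**Lemma 8** (see [22]). *Let $\mathcal G$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex set. Suppose that the real function $\Psi(g,\Pi)$ is concave and upper semicontinuous in $g\in\mathcal G$ and affine in $\Pi\in\mathcal M$. Then $\sup_g\inf_\Pi\Psi=\inf_\Pi\sup_g\Psi$.*

### 6.1. Proof of Theorem 1

The upper bound is trivial if $\Delta_n=1$. Otherwise, let $g$ be feasible at level $2\Delta_n$. Summing (6) over $I$ and using $|I|\ge n/2$ gives

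$$2\Delta_nS\ge b_n\sum|Q_i(g)|+\sum Q_i(g^2)+\tfrac12\ge b_n\sum|Q_i(g)|+\Big\{\sum Q_i(g^2)\Big\}^{1/2}.$$

Lemma 6 gives the upper bound.

For the lower bound put $\Delta=\Delta_n/2$, so that no instrument is feasible at level $\Delta$. Choose a probability measure $\mu$ dominating $\mathcal Q$. The set $\mathcal G=\{g:|g|\le1\}$ is weakly compact in $L^2(\mu)$. Let $\mathcal M$ consist of the finitely supported laws of a pair $(Q,\zeta)\in\mathcal Q\times\{-1,1\}$, and put

$$\Psi(g,\Pi)=E_\Pi\,Q\{(\Delta c-b_n\zeta)g-g^2\}.$$

This function is concave in $g$ and, by bounded convergence, norm continuous on $\mathcal G$. It is therefore weakly upper semicontinuous.

Infeasibility means that $\inf_\Pi\Psi(g,\Pi)<1/n$ for every $g$. By Lemma 8, some $\Pi$ has $\sup_g\Psi(g,\Pi)\le2/n$. Draw $(Q,\zeta)$ from this $\Pi$ and then $c$ from $Q$, and set $h(c)=\Delta c-b_nE(\zeta\mid c)$. Since $|h|\le2$, we may take $g=h/2$, which gives

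$$Eh(c)^2\le8/n. \tag{13}$$

Let $t=\tau\underline c$, where $\tau\le\tau_1/2$ is a small constant. Draw $(Q_i,\zeta_i)$ independently from $\Pi$, together with independent symmetric signs $s_i$. Define two priors by

$$\begin{aligned}
\text{prior }0:&\quad\sigma^2=1,&& f_i=s_i\sqrt{tb_n(1+\zeta_i)},\\
\text{prior }1:&\quad\sigma^2=1+t\Delta,&& f_i=s_i\sqrt{tb_n}.
\end{aligned}$$

These means are admissible by (12). When $c_i<\underline c$, let the error be normal. When $c_i\ge\underline c$, put $u=f_i/\sqrt{c_i}$ and let

$$P(y_i=\pm\sqrt{2c_i}\mid c_i)=\frac{\sigma^2+u^2\pm\sqrt2\,u}4,\qquad P(y_i=0\mid c_i)=1-\frac{\sigma^2+u^2}2.$$

This law has mean $f_i$ and variance $c_i\sigma^2$. At $(u,\sigma^2)=(0,1)$ its masses are positive and its kurtosis is 2. Since $u^2\le2\tau$ and $0\le\sigma^2-1\le\tau$, it is a probability law satisfying (3) when $\tau$ is small.

Under either prior the pairs $(c_i,y_i)$ are i.i.d., and the law of $c_i$ is the same under both. Given $c\ge\underline c$, the response is symmetric on $\{0,\pm\sqrt{2c}\}$. Its two probabilities of being nonzero lie in $[1/2,3/4]$ and differ by $t|h(c)|/(2c)\le\tau|h(c)|/2$. Thus, by (13),

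$$H^2\le C\tau^2Eh(c)^2+2P(c<\underline c)\le\frac{8C\tau^2+1/4}n\le\frac1{2n}$$

for small $\tau$. Lemma 7 with $\delta=\tau\underline c\,\Delta_n/2$ completes the proof. □

### 6.2. Proof of Theorem 2

Theorem 1 gives $R_n\ge C^{-1}n^{-1/2}$. Lemma 6 gives the matching upper bound under (10). With $g=1$, it also does so whenever $\alpha\ge d/4$.

Now suppose that $\alpha<d/4$ and $R_n=O(n^{-1/2})$. We derive (10). By Theorem 1 there are a constant $B$ and instruments $g^{(n)}$ feasible at level $B/\sqrt n$. For $h_n=\sqrt n\,g^{(n)}$, condition (6) becomes

$$B\,Q(ch_n)\ge\sqrt n\,b_n|Q(h_n)|+Q(h_n^2)+1.$$

Since $Q(ch_n)\le Q(h_n^2)^{1/2}$, it follows that for all $Q\in\mathcal Q$,

$$Q(h_n^2)\le B^2,\qquad Q(ch_n)\ge1/B,\qquad |Q(h_n)|\le B^2/(\sqrt n\,b_n)\to0 .$$

By the Halmos–Savage lemma [23], some countable mixture $\mu$ of members of $\mathcal Q$ dominates $\mathcal Q$. The sequence $h_n$ is bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, there are convex combinations of its tails that converge $\mu$-almost everywhere to a function $h$. These combinations are bounded by $B$ in every $L^2(Q)$, so they are uniformly integrable under every $Q$. Hence $Q(h)=0$, $Q(ch)\ge1/B$ and $Q(h^2)\le B^2$. The function $g=Bh$ satisfies (10). □

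### 6.3. Proof of Theorem 3

Write $\theta=\sqrt n\,b_n\ge1$, $X=X(\theta)$ and $\ell=\log(\lambda_1/\lambda_0)$.

Suppose that $X\ge4\ell+1$, and choose $F$ in (9) whose integral is at least $X/2$. Then $\int_0^\lambda F(t)\,dt/t\ge X/2-\ell\ge X/4$ for all $\lambda\in J$. By (8) and Lemma 6,

$$R_n\le C(b_n+\theta/\sqrt n)/X=2Cb_n/X .$$

If $X<4\ell+1$, the instrument $g=1$ gives $R_n\le Cb_n$. This proves the upper bound.

For the lower bound, we make the distribution of $f_i$ depend on the size parameter in such a way that, given $r_i$, it imitates an added normal error of variance $\delta/r_i$.

*Step 1: An operator that approximately divides by $r$.* For a signed measure $\rho$ on $J$, let $\|\rho\|$ be its total variation norm and let $m_r(\rho)=\int\lambda^r\rho(d\lambda)$. By (9) and homogeneity,

$$\Big|\sum_rF_r\lambda_0^r/r\Big|\le X\max(\|F\|_J,\|F\|_a/\theta),\qquad F\in\mathcal P.$$

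Embed $\mathcal P$ in the product of $C(J)$ and the weighted $\ell^2$ space defined by $\|\cdot\|_a$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $J$ and numbers $e_r$ such that, whenever $a_r>0$,

$$m_r(\nu)=\frac{\lambda_0^r}r+e_r,\qquad\|\nu\|\le X,\qquad\sum_r\frac{a_re_r^2}{\lambda_1^r}\le\frac{X^2}{\theta^2}. \tag{14}$$

Define a linear operator on signed measures on $J$ by

$$(\mathcal T\rho)(dt)=\rho(J)\,\nu(dt)+\rho([t,\lambda_1])\,\frac{dt}t .$$

Fubini's theorem and (14) give

$$m_r(\mathcal T\rho)=m_r(\rho)/r+\rho(J)e_r. \tag{15}$$

Let $\pi_0$ be the sum of $|\nu|/(1+X)$, the measure $dt/t$ on $J$, and a unit mass at $\lambda_1$. Then $1\le\|\pi_0\|\le2+\ell$. Put $\pi=\pi_0/\|\pi_0\|$ and $\Lambda=(1+X)\|\pi_0\|\ge1$. As measures, $|\mathcal T\rho|\le\Lambda\|\rho\|\pi$. Induction using this bound and (15) yields the first two of the inequalities

$$|\mathcal T^k\pi|\le\Lambda^k\pi,\qquad|m_r(\mathcal T^k\pi)-r^{-k}m_r(\pi)|\le k\Lambda^{k-1}|e_r|,\qquad m_r(\pi)\ge\frac{\lambda_1^r}{2+\ell}. \tag{16}$$

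The third comes from the mass at $\lambda_1$.

*Step 2: The priors.* Set

$$K=\lceil2\log n\rceil,\qquad V=\frac{\tau_1b_n}{20\log n},\qquad\delta=\frac V{16K^4\Lambda}.$$

Let $W$ be the uniform law on $[0,V]$. Its orthonormal Legendre polynomials $P_j$ satisfy $|P_j|\le\sqrt{2j+1}$ on $[0,V]$. Put $w_k=\sum_{j=0}^K(\int P_j^{(k)}dW)P_j$. Then

$$\int q\,w_k\,dW=\int q^{(k)}dW\quad\text{for every polynomial }q\text{ of degree at most }K. \tag{17}$$

In particular, $w_0=1$ and $\int w_k\,dW=0$ for $k\ge1$. Markov's polynomial inequality, $\max|q'|\le(2K^2/V)\max|q|$ on $[0,V]$, gives $|w_k|\le(K+1)^2(2K^2/V)^k$.

Define measures on pairs $(\lambda,v)\in J\times[0,V]$ by

$$\Gamma_1=\pi\otimes W,\qquad\Gamma_0=\sum_{k=0}^K\frac{\delta^k}{k!}\,\mathcal T^k\pi\otimes(w_kW).$$

The term $k=0$ equals $\Gamma_1$. By (16), the other terms together are bounded in absolute value by

$$(K+1)^2\{e^{1/(8K^2)}-1\}\,\Gamma_1\le\Gamma_1 .$$

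Hence $\Gamma_0$ is nonnegative. Both measures have first marginal $\pi$.

Let $Z=\int A\,d\pi$, which lies in $[A(\lambda_0),A(\lambda_1)]$. Under prior $j\in\{0,1\}$, take $\sigma^2=1+j\delta$ and normal errors. Independently at each site, draw $(\lambda,v)$ from $Z^{-1}A(\lambda)\,\Gamma_j$, set $Q_i=Q_\lambda$, and draw $f_i\sim N(0,4V+v)$. The condition in (12) fails with probability at most

$$2n\exp\{-\tau_1b_n/(10V)\}=2/n .$$

Conditioning on it changes each law of the data by at most $2/n$ in total variation. It therefore suffices to prove that $nH^2\to0$ for the unconditioned priors.

*Step 3: The distance.* Let $\phi_u$ be the $N(0,u)$ density. Fix $r$ and put $u=4V+1/r$. One observation has density

$$p_j(r,y)=\frac{a_r}Z\int\lambda^r\phi_{u+v+j\delta/r}(y)\,\Gamma_j(d\lambda,dv),$$

where $0\le v+j\delta/r\le2V\le u/2$. For $0\le x\le u/2$ we have $\phi_{u+x}\ge\phi_u/2$ and the Hermite expansion

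$$\frac{\phi_{u+x}(y)}{\phi_u(y)}=\sum_{l\ge0}x^l\,\frac{\mathrm{He}_{2l}(y/\sqrt u)}{(2u)^l\,l!}.$$

The coefficients of $x^l$ are orthogonal in $L^2(\phi_u)$, with squared norms $\binom{2l}l(2u)^{-2l}\le u^{-2l}$. Consequently,

$$\int(\sqrt{p_0}-\sqrt{p_1})^2dy\le\int\frac{(p_0-p_1)^2}{p_1}\,dy\le\frac{2a_r}{Z\,m_r(\pi)}\sum_{l\ge0}u^{-2l}D_{r,l}^2, \tag{18}$$

where

$$D_{r,l}=\int\lambda^rv^l\,d\Gamma_0-m_r(\pi)\int(v+\delta/r)^l\,dW .$$

For $l\le K$, identity (17) gives

$$D_{r,l}=\sum_{k=1}^l\binom lk\delta^k\{m_r(\mathcal T^k\pi)-r^{-k}m_r(\pi)\}\int v^{l-k}dW .$$

By (16), $|D_{r,l}|\le\delta|e_r|\,l\,(V+\delta\Lambda)^{l-1}$. Since $V+\delta\Lambda\le u/2$ and $1/u\le r$, we obtain $u^{-l}|D_{r,l}|\le\delta r|e_r|\,l\,2^{1-l}$.

For $l>K$, both terms of $D_{r,l}$ lie in $[0,m_r(\pi)(2V)^l]$. Hence $u^{-l}|D_{r,l}|\le2^{-l}m_r(\pi)$.

The right side of (18) is therefore at most

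$$C\delta^2r^2\,\frac{a_re_r^2}{\lambda_1^r}+4^{-K}\,\frac{a_rm_r(\pi)}Z .$$

Because $\lambda_1$ is smaller than the radius of convergence, there is $r_n=O(\log n)$ with $\sup_{\lambda\in J}Q_\lambda\{r>r_n\}\le n^{-2}$. Summing over $r\le r_n$ and using (14), we find

$$H^2\le C\delta^2r_n^2X^2/\theta^2+4^{-K}+2n^{-2}.$$

Since $\delta X\le b_n/K^4$ and $\theta^2=nb_n^2$, this is $o(1/n)$. Lemma 7 gives $R_n^{\rm G}\ge\delta/3$ for large $n$. Finally, $\delta\asymp b_n/\{(1+X)(\log n)^5\}$. □

### 6.4. Proof of Theorem 4

Here $\theta=n^{1/2-2\alpha/d}\to\infty$.

*(a)* The space $\mathcal P$ is finite dimensional and $\|\cdot\|_J$ is a norm on it. Thus $|\int_0^\lambda F(t)\,dt/t|\le C\|F\|_J$ for all $\lambda\in J$. It follows that $X$ is bounded, and Theorem 3 gives all the claims except $R_n\ge b_n/C$.

Let $g$ be feasible at level $\Delta$, and put $F_r=a_rg(1/r)$. Then $F\ne0$. Applying (6) and (8) at a point of $J$ where $|F|$ is largest gives $C\Delta\|F\|_J\ge b_n\|F\|_J$. Hence $\Delta_n\ge b_n/C$. The weights are bounded away from zero, so Theorem 1 applies with a fixed $\underline c$.

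For (b) and (c) we bound $X(\theta)$ using two observations. First, if $F$ is admissible in (9), then $G(z)=\int_z^{\lambda_0}F(t)\,dt/t$ satisfies

$$G(z)=G(0)-\sum_r\frac{F_r}rz^r,\qquad\|G\|_J\le\ell,\qquad|F_r|\le\theta\,(a_r/\lambda_1^r)^{1/2}, \tag{19}$$

and $G(0)$ is the objective in (9).

Second, let $T_k$ be the Chebyshev polynomial of degree $k$. Let $\chi$ be a fixed function, analytic on a disc centered at zero that contains $J$, with real coefficients and $\chi(J)=[-1,1]$. Put $F(z)=\pm z\,(T_k\circ\chi)'(z)$. Since $|T_k|\le1$ and $|T_k'|\le k^2$ on $[-1,1]$, rescaling $F$ and choosing its sign gives

$$X(\theta)\ge\frac{|T_k(\chi(0))|-1}{\max(Ck^2,\|F\|_a/\theta)}. \tag{20}$$

*(b)* Let $\chi$ be affine, so that $|T_k(\chi(0))|=\cosh(k\kappa)$. The polynomial $F$ in (20) has degree $k$ and coefficients bounded by $C^k$. Hence $\|F\|_a^2\le C_1^kk!$ for a constant $C_1$. The largest $k$ with $C_1^kk!\le\theta^2$ satisfies $k\sim2\log\theta/\log\log\theta$. For this $k$, (20) gives $\log X(\theta)\ge(\kappa+o(1))k$.

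Conversely, let $k$ be the least integer with $\theta\sum_{r>k}(\lambda_1^r/r!)^{1/2}\le1$. Again $k\sim2\log\theta/\log\log\theta$. By (19), the truncation of $G$ to degree $k$ is bounded by $\ell+1$ on $J$ and equals $G(0)$ at zero. Among polynomials of degree at most $k$ bounded by one on $J$, the polynomial $T_k\circ\chi$ has the largest modulus at every real point outside $J$ [24]. Thus $|G(0)|\le(\ell+1)\cosh(k\kappa)$.

We conclude that $\log X(\theta)\sim2\kappa\log\theta/\log\log\theta$, and Theorem 3 proves (b).

*(c)* Put $\varrho=\sqrt{\lambda_1}>\lambda_1$. Regard the upper half of the disc $|z|<\varrho$ as a quadrilateral with vertices $-\varrho,\lambda_0,\lambda_1,\varrho$. Map it conformally onto a rectangle [25] and exponentiate. This gives a number $M>1$ and a conformal map $\varphi$ onto $\{1<|w|<M,\ \operatorname{Im}w>0\}$. The map is continuous up to the boundary and sends the four vertices to $-M,-1,1,M$.

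Reflection in the real axis extends $\varphi$ to the slit disc, with $|\varphi|=1$ on $J$ and $|\varphi|=M$ on the circle. Thus $1-\log|\varphi|/\log M$ is the harmonic measure of $J$, and

$$\varphi(0)=-M^{1-\omega}.$$

The variable $t=2\varrho z/(\varrho^2+z^2)$ maps the half disc onto the upper half plane. It fixes zero and sends the vertices to $-1,t_0,t_1,1$. By the Schwarz–Christoffel formula, $d\log\varphi/dt$ is proportional to the integrand in (11). As $t$ goes from $-1$ to $t_0$, $\log|\varphi|$ decreases from $\log M$ to $0$. This proves (11).

Reflection in the circle extends $\varphi$ analytically a little beyond it. Let $k=\lceil\log\theta/\log M\rceil$, so that $k\asymp\log n$. For large $n$,

$$C^{-1}\theta\le|\varphi(z)|^k\le C\theta\quad\text{on }|z|=\varrho(1\pm1/k),\qquad|\varphi(0)|^k\asymp\theta^{1-\omega}. \tag{21}$$

To bound $X$ from above, take $G$ as in (19). Since $a_r\le Br^p$, we have $|G|\le\theta k^C$ on the circle $|z|=\varrho(1-1/k)$. Hence $|G\varphi^{-k}|\le k^C$ both on this circle and on $J$. The maximum principle in the region between them gives $|G(0)|\le k^C\theta^{1-\omega}$.

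To bound $X$ from below, put $\chi=(\varphi+1/\varphi)/2$. Its boundary values from the upper half disc are real on the whole diameter, including $J$. By reflection it is analytic across $J$, and hence on a disc slightly larger than $|z|\le\varrho$. Moreover, $\chi(J)=[-1,1]$ and

$$T_k\circ\chi=(\varphi^k+\varphi^{-k})/2 .$$

By (21) and Cauchy's estimate, the $r$th Taylor coefficient of this function is at most $C\theta\varrho^{-r}(1+1/k)^{-r}$ in modulus. The function $F$ in (20) therefore satisfies

$$\|F\|_a^2\le C\theta^2\sum_rr^{p+2}(1+1/k)^{-2r}\le\theta^2k^C .$$

Also $|T_k(\chi(0))|\ge|\varphi(0)|^k/2$. Thus (20) gives $X(\theta)\ge k^{-C}\theta^{1-\omega}$.

Since $b_n\theta^{\omega-1}=n^{-2\alpha\omega/d-(1-\omega)/2}$, Theorem 3 proves (c). □

### 6.5. Proof of Theorem 5

For the lower bound, take $f=0$, a fixed function $\lambda$ and normal errors. The variables $y_i/\sqrt{c_i}$ are then i.i.d. $N(0,\sigma^2)$ and independent of the weights. Lemma 7 applies with $\delta\asymp n^{-1/2}$.

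For the upper bound, call a site odd or even according to the parity of its first grid index. The function

$$q(\lambda)=Q_\lambda\{r=1\}=a_1/(a_1+a_2\lambda+\cdots)$$

has a strictly negative derivative on $J$. For an even site $i$, let $\widehat q_i$ be the fraction of groups of size one among the odd sites within distance $N^{-1/2}$ of $x_i$. There are at least $\sqrt n/C$ such sites. Let $\widehat\lambda_i$ minimize $|q(\lambda)-\widehat q_i|$ over $J$. Then $|\widehat\lambda_i-\lambda(x_i)|\le C|\widehat q_i-q(\lambda(x_i))|$.

Fix an even integer $k\ge\max(2,d/\beta)$. Hoeffding's inequality and the Hölder condition give

$$E|\widehat\lambda_i-\lambda(x_i)|^{2k}\le C(n^{-k/2}+n^{-k\beta/d})\le C/n. \tag{22}$$

Use (5) over the even sites, with $U_i=y_i^2$ and with $g_i$ the instrument generated by $F(z)=z(\widehat\lambda_i-z)^k$. These instruments are uniformly bounded, and they are fixed once we condition on the odd sites. By (8), and because $k$ is even,

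$$|Q_i(g_i)|\le C|\widehat\lambda_i-\lambda(x_i)|^k,\qquad Q_i(cg_i)\ge\frac1{A(\lambda_1)}\int_0^{\lambda_0}(\lambda_0-t)^k\,dt>0 .$$

By Lemma 6 and the Cauchy–Schwarz inequality, the conditional mean squared error is at most

$$\frac Cn\sum_{i\text{ even}}|\widehat\lambda_i-\lambda(x_i)|^{2k}+\frac Cn .$$

By (22), its expectation is $O(1/n)$. □
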